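# A short convergence proof for a decomposition algorithm for support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns the minimization of a continuously differentiable function under one linear equality constraint and bounds on the variables. Lucidi, Palagi, Risi and Sciandrone proved that every limit point of their proximal decomposition algorithm is a Karush–Kuhn–Tucker point, provided that each pair of variables violating optimality enters the working set within a fixed number of iterations. We give a short, self-contained proof under the same assumptions, which include neither convexity nor boundedness. When the center of the proximal term is treated as a second variable, the selection rule and the optimality of the subproblem solutions become statements about one open set, and the theorem follows by looking at two of its points. The argument also covers a cyclic two-variable method without proximal term for support vector classification with a positive semidefinite kernel.

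**Keywords** Decomposition methods · Proximal point modification · Violating pair · Support vector machine

## 1 Introduction

The problem studied here is

$$
\min\ f(x) \quad \text{s.t.}\quad a'x=b,\quad l\le x\le u, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$ continuously differentiable, $b\in\mathbb R$, and $a_h\ne0$, $-\infty\le l_h<u_h\le+\infty$ for $h=1,\dots,n$. Its best known instance is the training of a Support Vector Machine (SVM), where $f$ is a convex quadratic and $n$ can be very large. Decomposition methods deal with the size by changing, at each iteration, only the variables indexed by a small *working set*.

For the SVM problem, such methods are usually analyzed through pairs of variables that violate the Karush–Kuhn–Tucker (KKT) conditions [3, 4]. Lin [5, 6] proved asymptotic convergence when the most violating variables are selected. López and Dorronsoro [8] gave a simple proof for the Sequential Minimal Optimization method (see also [12]). These results concern convex quadratic objectives and greedy selection rules.

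For the general problem (1), Lucidi, Palagi, Risi and Sciandrone [9] introduced a decomposition algorithm model (DAM), together with a condition on the working sets that can be met by a fixed cyclic order. As in [2, 10], a proximal term in the subproblems takes the place of convexity. Their main theorem [9, Proposition 6] states that, under this condition, all limit points of DAM are KKT points. The later methods of [1, 7] also allow nonconvex objectives, but they are different algorithms, and their analysis assumes that each point of a level set has a component strictly between its bounds. We know of no proof of the theorem in its full generality other than the original one.

That proof contains three separate limiting arguments. The first transfers a violating pair from a limit point to nearby iterates. The second transfers the cone of feasible directions to the iterates obtained after the pair has been selected. The third carries the optimality conditions of the subproblems back to the limit point.

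We replace all three by the choice of one ball. Violation by a given pair, *for the objective function of the subproblem*, is an open condition jointly in the point and in the proximal center. If the two coincide, this condition forces the pair to be selected. If they are consecutive iterates, it shows that the pair was not selected at that step. Hence a ball on which the condition holds cannot contain many consecutive iterates, while every ball around a limit point does.

The ingredients are not new. The plan of reaching a contradiction from a violating pair that must eventually be selected is that of [9], where it is credited to [5]. The persistence of such a pair near a limit point is also used in [8, 12], and the proof that the steps tend to zero is the standard one of [2, 9]. Subproblem objectives that depend continuously on two arguments, and agree with $f$ to first order when these coincide, are used in [11] for feasible sets that are Cartesian products. Our contribution is the simplification obtained by applying this viewpoint to violating pairs.

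Section 2 fixes the notation and states the one elementary fact that we need. Section 3 recalls DAM and proves the theorem. Section 4 applies the same argument to a cyclic method for SVM training.

## 2 Notation and preliminary results

We write $\mathcal F$ for the feasible set of (1), $\nabla_h$ for the $h$th partial derivative, and $\|\cdot\|$ for the Euclidean norm. To avoid distinguishing the signs of the coefficients $a_h$, we express the bounds as

$$
\alpha_h\le a_hx_h\le\beta_h,\qquad \alpha_h=\min\{a_hl_h,a_hu_h\},\quad \beta_h=\max\{a_hl_h,a_hu_h\}.
$$

A point $x\in\mathcal F$ is a *KKT point* if, for some $\lambda\in\mathbb R$, the number $\nabla_hf(x)+\lambda a_h$ is nonnegative whenever $x_h<u_h$ and nonpositive whenever $x_h>l_h$. After division by $a_h$, this reads

$$
\lambda\ge-\frac{\nabla_hf(x)}{a_h}\ \text{ if } a_hx_h<\beta_h,\qquad
\lambda\le-\frac{\nabla_hf(x)}{a_h}\ \text{ if } a_hx_h>\alpha_h. \tag{2}
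$$

Given a differentiable function $\varphi$ and a point $x\in\mathbb R^n$, we call a pair of indices $(i,j)$ *violating for $\varphi$ at $x$* if

$$
a_ix_i<\beta_i,\qquad a_jx_j>\alpha_j,\qquad \frac{\nabla_i\varphi(x)}{a_i}<\frac{\nabla_j\varphi(x)}{a_j}. \tag{3}
$$

The third inequality forces $i\ne j$. For feasible $x$, the first two are written $i\in R(x)$ and $j\in S(x)$ in [9].

The following fact is well known [4, 9]. Its proof takes a few lines and is given in the Appendix.

**Proposition 1** *If $x\in\mathcal F$ and no pair is violating for $f$ at $x$, then $x$ is a KKT point of problem (1).*

## 3 Convergence of the decomposition algorithm model (DAM)

We first recall the two components of the method of [9], denoting its iterates by $x^k$ and its working sets by $W^k\subseteq\{1,\dots,n\}$.

**Working set selection (WSS) condition** There is an integer $M\ge0$ with the following property: whenever a pair $(i,j)$ is violating for $f$ at $x^k$, we have $i,j\in W^m$ for some $m$ with $k\le m\le k+M$.

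**Proximal point modification** For a center $z\in\mathbb R^n$, put $f_z(x)=f(x)+\tau\|x-z\|^2$. The gradient

$$
\nabla f_z(x)=\nabla f(x)+2\tau(x-z) \tag{4}
$$

is continuous in $(x,z)$ and equals $\nabla f(x)$ when $z=x$. The subproblem of iteration $k$ is

$$
\min\ f_{x^k}(x)\quad\text{s.t.}\quad x\in\mathcal F,\quad x_h=x_h^k\ \text{ for } h\notin W^k. \tag{5}
$$

This is subproblem (12) of [9], with the fixed components kept in the notation. As usual, a feasible point of (5) is *stationary* if the objective has a nonnegative derivative there along every feasible direction.

> **Decomposition Algorithm Model (DAM)**
>
> **Data.** $x^0\in\mathcal F$ and $\tau>0$.
>
> **For** $k=0,1,\dots$, until a stopping criterion is met:
>
> 1. Choose $W^k$.
> 2. Take as $x^{k+1}$ any stationary point of (5) satisfying
>
> $$f(x^{k+1})+\tau\|x^{k+1}-x^k\|^2\le f(x^k). \tag{6}$$

We can now prove the main theorem of [9].

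**Proposition 2** *If DAM generates an infinite sequence $\{x^k\}$ and the WSS condition holds, then all limit points of $\{x^k\}$ are KKT points of problem (1).*

*Proof* Let $\bar x$ be a limit point. It is feasible, because $\mathcal F$ is closed. If it is not a KKT point, Proposition 1 gives a pair $(i,j)$ that is violating for $f$ at $\bar x$. By (4), the strict inequalities (3) with $\varphi=f_z$ define an open set of points $(x,z)$, and this set contains $(\bar x,\bar x)$. Hence there is an open ball $B$ centered at $\bar x$ such that

$$
(i,j)\ \text{ is violating for } f_z \text{ at } x,\qquad\text{for all } x,z\in B. \tag{7}
$$

Write the radius of $B$ as $(M+2)\varepsilon$. By (6), the sequence $\{f(x^k)\}$ is nonincreasing. It has $f(\bar x)$ as a limit point, so it converges, and (6) then gives $\|x^{k+1}-x^k\|\to0$. Fix $k$ such that $\|x^k-\bar x\|<\varepsilon$ and all steps from $x^k$ onward are shorter than $\varepsilon$. Then $x^k,\dots,x^{k+M+1}\in B$.

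We now use (7) twice. With $x=z=x^k$, it says that $(i,j)$ is violating for $f$ at $x^k$, so the WSS condition gives $i,j\in W^m$ for some $m\in\{k,\dots,k+M\}$. With $x=x^{m+1}$ and $z=x^m$, it says that (3) holds at $x^{m+1}$ for $\varphi=f_{x^m}$. Starting from $x^{m+1}$, increase $a_ix_i$ by $t$ and decrease $a_jx_j$ by $t$. By the first two inequalities in (3), this move is feasible for the subproblem of iteration $m$ when $t>0$ is small. By the third, $f_{x^m}$ has a negative derivative along it at $t=0$. This contradicts the stationarity of $x^{m+1}$. □

*Remark 1* The proof in [9] rests on Propositions 1–5 and Lemma 1 of that paper. We have retained, with proofs, the form (2) of the KKT conditions, one implication of its Proposition 2, the two-variable move of its Proposition 3, and the decrease argument of its Proposition 5. Statement (7) replaces the rest: both parts of Proposition 4 on the inclusion of cones and index sets, the variational inequality of Lemma 1, the auxiliary subsequence of subproblem solutions, and the passage to the limit along it.

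*Remark 2* Only the following properties of the feasible sequence $\{x^k\}$ were used:

(a) $\|x^{k+1}-x^k\|\to0$;

(b) each $x^{k+1}$ is stationary for (5), where $\tau\ge0$ is fixed;

(c) for some fixed $M$ and all $k$, a pair that is violating for $f$ at *each* of $x^k,\dots,x^{k+M}$ is contained in one of $W^k,\dots,W^{k+M}$.

Indeed, (6) and the positivity of $\tau$ served only to obtain (a). Property (c) can replace the WSS condition because (7), with $z=x$, makes the pair violating for $f$ at every iterate in $B$.

## 4 Application to support vector classification problems

The training problem for SVM classification is

$$
\min\ f(x)=\tfrac12x'Qx-e'x\quad\text{s.t.}\quad y'x=0,\quad 0\le x\le Ce, \tag{8}
$$

where $Q$ is symmetric positive semidefinite, $y\in\{-1,1\}^n$, $e=(1,\dots,1)'$, $C>0$ and $n\ge2$.

The experiments in [9] use $\tau=0$ and a cyclic rule, which we state as follows. The $N=n(n-1)/2$ unordered pairs of indices are scanned in a fixed cyclic order, each scan resuming after the pair last selected. The working set $W^k$ is the first pair met that is violating for $f$ at $x^k$ in one of its two orders, and $x^{k+1}$ is a minimizer of (5) with $\tau=0$. The method stops if there is no violating pair.

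A pair may cease to be violating before the scan reaches it, and it is then skipped. Thus the WSS condition is not automatic for this rule, but Remark 2 applies.

**Proposition 3** *On problem (8), the cyclic method either stops at a KKT point or generates an infinite sequence whose limit points are all KKT points.*

*Proof* Finite termination is covered by Proposition 1. For an infinite sequence, we check the properties in Remark 2. Property (b) holds because minimizers are stationary. Property (c) holds with $M=N-1$, because the scan advances by at least one position per iteration and never skips a violating pair.

For (a), we use a decrease estimate of the kind given in [6]. Let $(i,j)$ be the violating pair selected at iteration $k$. Then $x^{k+1}=x^k+td$ with $|t|\le C$, where $d_i=y_i$, $d_j=-y_j$, the other components of $d$ are zero, and $\nabla f(x^k)'d<0$. We have

$$
f(x^k)-f(x^{k+1})=\nabla f(x^{k+1})'(x^k-x^{k+1})+\tfrac12t^2d'Qd,
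$$

and the first term on the right is nonnegative by stationarity. If $d'Qd>0$, the decrease is therefore at least $\frac12t^2d'Qd$. If $d'Qd=0$, then $Qd=0$, so $f$ has the constant slope $y_j-y_i$ along $d$. Being negative, this slope equals $-2$, and the decrease is $2|t|\ge2t^2/C$.

There are finitely many vectors $d$, and $\|x^{k+1}-x^k\|^2=2t^2$. Hence $f(x^k)-f(x^{k+1})\ge\sigma\|x^{k+1}-x^k\|^2$ for some $\sigma>0$ independent of $k$. Since $f$ is bounded below on the compact feasible set, (a) follows. □

## 5 Conclusion

We have proved the convergence theorem for DAM under its original assumptions. Around a feasible point that is not a KKT point there is a ball in which, under the WSS condition, the algorithm cannot place $M+2$ consecutive iterates. The decrease condition (6) rules out such a ball around a limit point. Like the original theorem, the result does not assert that limit points exist or that the whole sequence converges.

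## Appendix

*Proof of Proposition 1* Conditions (2) impose finitely many lower bounds and finitely many upper bounds on the real number $\lambda$. The absence of a violating pair says exactly that none of the lower bounds exceeds any of the upper bounds. So (2) holds with $\lambda$ equal to the largest lower bound or, if there are no lower bounds, with any sufficiently negative $\lambda$. □
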